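# Skip-bigrams reconstruct n-grams uniquely in many-word languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors are trained on skip-bigrams, the joint frequencies of two words at a given distance, although the structure of a language involves many words at once. Hidaka showed that skip-bigrams leave at most two candidates for the trigram probabilities of a two-word language, and conjectured a bound of $k$ candidates for $n$-grams over $k$ words. In this study, we prove that there is exactly one candidate for almost every $n$-gram system, for every $n\ge3$ and every $k\ge64(n-1)$. The $n$-gram probabilities are then rational functions of the skip-bigram probabilities. The number of distances used is within a factor 2.05 of the least possible.

## 1 Sufficiency of skip-gram statistics

Much of the structure of a language can be learned from co-occurrences of word pairs [1, 2]. Hidaka [3] proposed to explain this by a representation theorem: pair statistics at many distances might determine the whole $n$-gram law. He treated trigrams over two words, where a quadratic equation leaves at most two candidates. He conjectured an extension to $n$-grams over $k$ words, with at most $k$ candidates.

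Other results on recovery from pair statistics need additional structure. In an additive binary Markov chain, the correlation function determines the parameters through linear equations [4]. A hidden Markov model can be identified from adjacent pairs if its emissions are sufficiently scattered and it has no more states than words [5]. A general $n$-gram system has $k^{n-1}$ states, and its skip-bigram equations have high degree. Counting equations or computing a Jacobian can at best show that there are finitely many solutions. Finiteness need not imply uniqueness, even for generic parameters (see [6] for linear networks).

In this study, we prove uniqueness when the vocabulary is large compared with $n$, as it is in natural languages. Theorem 1 covers trigrams over at least 128 words, 5-grams over at least 256 words, and every $n\le782$ over 50,000 words. It establishes the generic form of Hidaka's conjecture in this range, with one candidate in place of $k$.

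The proof has three steps.

1. Two generic systems with the same skip-bigrams have similar transition matrices, and they allow the same first-order changes of the skip-bigrams.
2. Each system allows certain changes of rank one. We show that a generic system allows no others of this form. This is the main step, and it uses a system built from a de Bruijn cycle.
3. The similarity must therefore match these changes, which forces the two systems to coincide.

The first step combines classical realization theory [7, 8] with a tangent space argument used by Connelly for global rigidity [9]. Recognizing a geometric structure by its lines is a familiar idea in algebraic geometry [10], and cycle joining is a standard construction of de Bruijn cycles [11].

## 2 Skip bigram

Let the set of words be $W=\mathbb Z/k\mathbb Z$. Throughout Sections 2 and 3,
$$r=n-1\ge2,\qquad k\ge64r,\qquad N=k^r .$$
A **state** is an element of $W^r$. We write it as $aw$ or $wb$, with $a,b\in W$ and $w\in W^{r-1}$. A pair $(aw,wb)$ is an **edge**. We write $e_x$ for unit vectors and $\mathbf 1$ for the all-ones vector. Let $\mathcal D$ be the space of complex $N\times N$ matrices that vanish off the edges, and put
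$$\mathcal D_0=\{\Gamma\in\mathcal D:\Gamma\mathbf 1=0\},\qquad \mathcal X=\{T\in\mathcal D:T\mathbf 1=\mathbf 1\}.$$

An **$n$-gram system** is a nonnegative $T\in\mathcal X$ together with a stationary distribution $\pi$, written as a row vector. Here $T(aw,wb)$ is the probability that $b$ follows $aw$. As in [3], the table of skip-bigrams at distance $m$ is called the **$m$-shiftgram**:
$$S_m(a,b)=P(X_t=a,\ X_{t+m}=b).$$

We also allow complex $T$. Let $\mathcal X^\circ\subset\mathcal X$ be the Zariski open set on which 1 is a simple eigenvalue. On this set, $\pi T=\pi$ and $\pi\mathbf 1=1$ define $\pi$ as a regular function of $T$. A property is **generic** if it holds outside a proper algebraic subset. A generic property of $T$ holds for Lebesgue almost every $n$-gram system.

### 2.1 Linear system form

Let $D_a^i$ be the diagonal projection onto the states whose $i$th word is $a$. Let $B_i$ have columns $D_a^i\mathbf 1$, and let $C_i$ have rows $\pi D_a^i$, for $a\in W$. For $\Gamma\in\mathcal D$ and $1\le i<r$,
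$$\Gamma D_a^i=D_a^{i+1}\Gamma,\qquad TB_i=B_{i+1},\qquad C_{i+1}T=C_i. \tag{1}$$
Moreover $S_m=C_1T^mB_1$. Hence $C_rT^mB_1$ equals $S_{m-r+1}$ for $m\ge r-1$, and it equals $S_{r-1-m}^\top$ for $m\le r-1$. Put $\ell=\lceil N/(k-2)\rceil$ and $h=\ell+r$. Then
$$\Phi(T)=(C_rT^mB_1)_{0\le m<2h}$$
carries the same information as $S_0,\dots,S_{2\ell+r}$.

For any triple $(T,B,C)$ of sizes $N\times N$, $N\times k$ and $k\times N$, let $\mathcal K$ have block columns $T^mB$ and let $\mathcal O$ have block rows $CT^m$, for $0\le m<h$. Call the triple **full** if both matrices have rank $N$. The following lemma is classical [7, 8].

**Lemma 1** Let $(T,B,C)$ be full.

(i) If a triple $(T',B',C')$ of the same sizes has $C'T'^mB'=CT^mB$ for $m<2h$, then some invertible $E$ satisfies $ET=T'E$, $EB=B'$ and $C'E=C$.

(ii) If a variation $(\delta T,\delta B,\delta C)$ leaves these products unchanged to first order, then some $M$ satisfies $\delta T=MT-TM$, $\delta B=MB$ and $\delta C=-CM$.

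**Proof** The products determine $\mathcal{OK}$ and $\mathcal OT\mathcal K$. Let $\mathcal K^+$ be a right inverse of $\mathcal K$.

In (i), $\mathcal O'\mathcal K'=\mathcal{OK}$ has rank $N$, so the second triple is full. The matrix $E=\mathcal K'\mathcal K^+$ satisfies $\mathcal O'E=\mathcal O$, and hence $E\mathcal K=\mathcal K'$. Now $\mathcal O'T'\mathcal K'=\mathcal OT\mathcal K$ gives $T'E=ET$.

In (ii), $M=(\delta\mathcal K)\mathcal K^+$ satisfies $\delta\mathcal O=-\mathcal OM$, and hence $\delta\mathcal K=M\mathcal K$. Now use $\delta(\mathcal OT\mathcal K)=0$. □

### 2.2 A reference system

**Lemma 2** There are a three-element set $A=\{0,p,q\}\subset W$, an element $w_*\in W^{r-1}$ and a permutation $\psi$ of the states with the following properties.

(a) $A\cap(A+1)=\emptyset$.

(b) $\psi$ is a single $N$-cycle. It is given by $\psi(aw)=w(a+1)$, except that for some $w\ne w_*$ the images of $0w$ and $pw$ are exchanged.

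(c) The first word of $w_*$ is not in $A$, and its last word is not in $A+1$. Moreover $pw_*=\psi^m(0w_*)$ for some $m$ coprime to $N$.

**Proof** Let $g=\gcd(r,k)$, and let $\varphi$ be Euler's function. The number of units of $W$ congruent to 1 modulo $g$ is $\varphi(k)/\varphi(g)\ge\varphi(k/g)\ge4$. At most one $p\in W$ satisfies $p=1+rp$. So we can choose a unit $p=1+r\mu$ with $p\ne\pm1$ and $\mu\ne0,p$ in $W$. Choose
$$q\notin\{0,\pm1,p,p\pm1,\mu,p-\mu\},\qquad w_*=(p-\mu,\ p-2\mu,\ \dots,\ p-(r-1)\mu).$$
The last word of $w_*$ is $\mu+1$. Thus (a) and the first sentence of (c) hold.

Put $\psi_0(aw)=w(a+1)$. Then $\psi_0^r$ adds 1 to every word of a state. It follows that $\psi_0^{1+r\mu}(0w_*)=pw_*$.

Form a graph on the cycles of $\psi_0$ by linking, for each $w$, the cycles of $0w$ and $pw$. Applying powers of $\psi_0^r$ shows that the cycles of $aw$ and $(a+p)w$ are linked for all $a$ and $w$. Since $p$ is a unit, the two ends of any edge $(aw,wb)$ lie in the same component. Hence the graph is connected.

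Exchange the images of $0w$ and $pw$ for the links $w$ of a spanning tree, one at a time. Each exchange inserts one whole cycle into another, so the result $\psi$ is a single cycle. The link $w_*$ is a loop and is not used.

All cycles of $\psi_0$ have length divisible by $k$, because $\psi_0$ raises the sum of the words by 1. The insertions therefore preserve, modulo $k$, the distance between two states on a common cycle. So $m\equiv p\pmod k$, which proves (c). □

Let $P$ be the permutation matrix with $(Pf)(x)=f(\psi x)$. Put
$$\alpha_*=e_{0w_*}-e_{pw_*},\qquad\beta_*=e_{w_*1}-e_{w_*(p+1)},\qquad T_*=P+\theta\alpha_*\beta_*^\top\in\mathcal X .$$
For every $\theta\in\mathbb C$, the uniform distribution is stationary for $T_*$, and
$$D_a^1T_*=T_*D_{a+1}^r\qquad(a\ne0,p). \tag{2}$$

**Lemma 3** (i) For all but finitely many $\theta$, we have $T_*\in\mathcal X^\circ$, the columns of the matrices $T_*^mB_1$ ($m\ge0$) span $\mathbb C^N$, and so do the rows of the matrices $C_rT_*^m$.

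(ii) For generic $T$, the triple $(T,B_1,C_r)$ is full.

**Proof** (i) The first assertion holds at $\theta=0$, hence for all but finitely many $\theta$. By Lemma 2(c), no left or right eigenvector of $P$ with eigenvalue other than 1 annihilates $\alpha_*$ or $\beta_*$.

Suppose that $\theta\ne0$ and the columns do not span. Then some left eigenvector $y$ of $T_*$, with eigenvalue $\lambda$, has $yB_1=0$. In particular $y\mathbf 1=0$, and
$$y(\lambda-P)=\theta(y\alpha_*)\beta_*^\top .$$
Restrict $P$ to vectors of sum zero, where it has no eigenvalue 1. The observation on eigenvectors shows first that $y\alpha_*\ne0$, and then that $\lambda-P$ is invertible. Hence
$$\beta_*^\top(\lambda-P)^{-1}B_1=0,\qquad\theta\,\beta_*^\top(\lambda-P)^{-1}\alpha_*=1 .$$
The first equation has finitely many solutions $\lambda$, because $\beta_*^\top P^{r-1}B_1=\beta_*^\top B_r\ne0$. The second then leaves finitely many $\theta$. The argument for the rows is symmetric, using $C_rP^{r-1}\alpha_*=C_1\alpha_*\ne0$.

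(ii) For the $k-2$ words $b\ne1,p+1$, choose states $x_b$ with consecutive gaps at most $\ell$ along $\psi$. Choose $Z\in\mathcal D_0$ with $ZD_b^r\mathbf 1=e_{x_b}$ for these $b$, using the edges that end in the word 1 to make the row sums zero. For $T=P+\varepsilon Z$ we have
$$T^rD_b^1\mathbf 1-D_{b-1}^1\mathbf 1=\varepsilon e_{x_b}.$$
So for $\varepsilon\ne0$, the range of $\mathcal K$ contains $T^me_{x_b}$ for all $m<\ell$. These vectors span $\mathbb C^N$ at $\varepsilon=0$, hence also for small $\varepsilon$. Thus $\mathcal K$ generically has rank $N$.

In particular, this holds for some system that is positive on all edges. The matrix $\mathcal O$ of its time reversal is $\mathcal K^\top$, up to a permutation and a scaling of the columns. So $\mathcal O$ also generically has rank $N$. □

We fix $\theta$ as in Lemma 3(i).

## 3 Inverse problem

### 3.1 Number of shiftgrams and the main theorem

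An $n$-gram system has $(k-1)N$ parameters. The table $S_0$ has $k-1$ degrees of freedom. Each further shiftgram has prescribed margins, so it adds at most $(k-1)^2$. Hence at least $(N-1)/(k-1)$ positive distances are needed to determine a generic system. For $n=3$, a count of this kind appears in [3].

**Theorem 1** Let $n\ge3$ and $k\ge64(n-1)$, and put
$$m_0=2\left\lceil\frac{k^{n-1}}{k-2}\right\rceil+n-1 .$$
A generic $n$-gram system over $k$ words is the only $n$-gram system with its shiftgrams $S_0,\dots,S_{m_0}$. Its transition probabilities are given by rational functions of these shiftgrams, and the functions depend only on $k$ and $n$.

The competing system is not assumed to be generic, positive or ergodic. The number $m_0$ is less than 2.05 times the lower bound above. For trigrams, $m_0=2k+8$ and the lower bound is $k+1$.

### 3.2 Changes of rank one

Fix four distinct words $a_1,a_2,b_1,b_2$. A pair $(M,R)$ of $N\times N$ matrices is **admissible** at $T\in\mathcal X^\circ$ if
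$$\Gamma:=MT-TM+R\in\mathcal D, \tag{3}$$
$$MD_a^i\mathbf 1=0,\qquad\pi MD_a^i=\pi D_a^iM\qquad\text{for all }a,i, \tag{4}$$
$$\pi R=0,\quad R\mathbf 1=0,\quad\pi D_a^1R=0\ \ (a\ne a_1,a_2),\quad RD_b^r\mathbf 1=0\ \ (b\ne b_1,b_2). \tag{5}$$
These conditions imply $M\mathbf 1=0$ and $\Gamma\mathbf 1=0$. They arise as follows.

**Lemma 4** Let $T\in\mathcal X^\circ$, and let $(T,B_1,C_r)$ be full. Let $R$ satisfy (5), $RB_i=0$ for $i<r$, and $C_iR=0$ for $i>1$. Suppose that the variation $(R,0,0)$ of this triple changes the products $C_rT^mB_1$, $m<2h$, by $d\Phi_T(\Gamma)$ for some $\Gamma\in\mathcal D_0$. Then $\Gamma=MT-TM+R$ for an admissible pair $(M,R)$.

**Proof** Let $\delta$ denote the derivative in the direction $\Gamma$. Lemma 1(ii), applied to $(\Gamma-R,0,\delta C_r)$, gives (3), $MB_1=0$ and $\delta C_r=-C_rM$. By (1) and induction,
$$MB_{i+1}=(\Gamma-R+TM)B_i=0,$$
$$\delta C_i=(\delta C_{i+1})T+C_{i+1}\Gamma=C_{i+1}(\Gamma-MT)=-C_iM .$$
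Thus $(\delta\pi)D_a^i=-\pi D_a^iM$. Summing over $a$ gives $\delta\pi=-\pi M$, and (4) follows. □

**Proposition 1** For generic $T$, every admissible pair with $\operatorname{rank}R\le1$ has $M=0$. In particular, $R\in\mathcal D$.

We prove this in Sections 3.3 and 3.4. After renaming the words, we may assume there that
$$(a_1,a_2,b_1,b_2)=(0,\ p,\ 1,\ q+1).$$

### 3.3 Passing to the reference system

Let $(M,R)$ be admissible at $T$. Multiply (3) by $D_b^r\mathbf 1$ on the right, or by $\pi D_a^1$ on the left. This gives two expressions for an entry of $\Gamma$:
$$\Gamma(aw,wb)=(MTD_b^r\mathbf 1)(aw)\qquad(b\ne1,q+1), \tag{6}$$
$$\pi(aw)\Gamma(aw,wb)=(\pi M)(aw)\,T(aw,wb)-(\pi D_a^1TM)(wb)\qquad(a\ne0,p). \tag{7}$$

Comparing them near $T_*$ will lead to the following linear map $L_M$ on $\mathcal D_0$. Its components are indexed by the edges $(aw,wb)$ with $a\notin A$, $b\notin A+1$ and $b\ne a+1$, and they are
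$$(MZD_b^r\mathbf 1)(aw)+\big(\mathbf 1^\top(D_a^1Z-ZD_{a+1}^r)M\big)(wb)-(\mathbf 1^\top M)(aw)\,Z(aw,wb). \tag{8}$$

Put $\alpha_w=e_{0w}-e_{pw}$ and $\beta_w=e_{w1}-e_{w(q+1)}$. Let $\mathcal C$ be the set of pairs $(M,R)$ admissible at $T_*$ such that
$$\operatorname{rank}R\le1\qquad\text{or}\qquad R=\alpha_w\beta^\top+\alpha\beta_w^\top\ \text{ for some }w,\alpha,\beta. \tag{9}$$
This is a closed algebraic cone.

**Lemma 5** If Proposition 1 is false, then for generic $Z\in\mathcal D_0$ there is $(M,R)\in\mathcal C$ with $M\ne0$ and $L_MZ=0$.

**Proof** The set of $T$ at which the conclusion of the proposition fails is constructible. If the proposition is false, this set contains a nonempty Zariski open set. For generic $Z$, it then contains $T_\nu=T_*+\varepsilon_\nu Z$ for some sequence $0\ne\varepsilon_\nu\to0$. Choose admissible pairs $(M_\nu,R_\nu)$ at $T_\nu$ with $\|M_\nu\|=1$ and $\operatorname{rank}R_\nu\le1$. We pass to subsequences freely, so that $M_\nu\to M\ne0$.

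Take an edge as in (8), and omit the index $\nu$ for the moment. By (2) and (4),
$$MTD_b^r\mathbf 1=\varepsilon MZD_b^r\mathbf 1,\qquad\pi D_a^1TM=\pi MD_{a+1}^r+\varepsilon\pi(D_a^1Z-ZD_{a+1}^r)M .$$
The vector $\pi MD_{a+1}^r$ vanishes at $wb$, and $T(aw,wb)=\varepsilon Z(aw,wb)$. Substitute (6) into (7) and divide by $\varepsilon$. Since $\pi_\nu$ tends to the uniform distribution, the limit is $L_MZ=0$.

It remains to find $R$. If $R_\nu$ has a bounded subsequence, take a limit of it. Otherwise, note that $R_\nu$ is bounded off the edges, by (3). So $R_\nu/\|R_\nu\|$ tends to a rank-one matrix in $\mathcal D$. Such a matrix is supported on the edges $(aw,wb)$ with a single $w$. By (5), it is a multiple of $\alpha_w\beta_w^\top$. We can therefore write
$$R_\nu=\lambda_\nu(\alpha_{w,\nu}+\alpha'_\nu)(\beta_w+\beta'_\nu)^\top,\qquad\alpha_{w,\nu}=e_{0w}-\frac{\pi_\nu(0w)}{\pi_\nu(pw)}e_{pw},$$
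with $\lambda_\nu\to\infty$ and $\alpha'_\nu(0w)=\beta'_\nu(w1)=0$.

Column $w1$ of $R_\nu$ shows that $\lambda_\nu\alpha'_\nu$ is bounded outside the states $aw$. By (5), we have $\pi_\nu\alpha'_\nu=0$ and $\pi_\nu D_a^1\alpha'_\nu=0$ for $a\ne0,p$. These equations bound its remaining entries. In the same way, row $0w$ and (5) show that $\lambda_\nu\beta'_\nu$ is bounded.

The pairs $(M_\nu,\ R_\nu-\lambda_\nu\alpha_{w,\nu}\beta_w^\top)$ are still admissible. Since $\lambda_\nu\alpha'_\nu\beta_\nu'^\top\to0$, a subsequence of them converges to a pair of the second kind in (9). □

### 3.4 Counting at the reference system

We now show that the equations $L_MZ=0$ are too numerous to be solved for generic $Z$. Throughout this subsection, $(M,R)\in\mathcal C$.

Number the states by $t\in\mathbb Z/N\mathbb Z$ along $\psi$, so that state $t$ is $(s_t,\dots,s_{t+r-1})$. A **class** is a set $\{aw:a\in W\}$. Write $t\sim u$ if $t$ and $u$ lie in the same class. Put $\mathcal T=\{t:s_t\in A\}$. Then $t\in\mathcal T$ if and only if $s_{t+r}\in A+1$.

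Define
$$\gamma=\Gamma P^{-1},\qquad H=\big(R+\theta M\alpha_*\beta_*^\top-\theta\alpha_*\beta_*^\top M\big)P^{-1}.$$
Then $\operatorname{rank}H\le4$, and (3) becomes
$$\gamma(t,u)=M(t,u)-M(t+1,u+1)+H(t,u). \tag{10}$$

By (2), (4) and (6), $\Gamma(aw,wb)=0$ for $b\notin A+1$. By (2), (4) and (7), it also vanishes when $a\ne0,p$ and $b\ne a+1$. Consequently
$$\gamma(t,u)\ne0\ \Longrightarrow\ t\sim u,\quad t,u\in\mathcal T,\quad\text{and either }t=u\text{ or }s_t\in\{0,p\}. \tag{11}$$
Call a nonzero off-diagonal entry of $\gamma$ a **jump**.

**Lemma 6** If there are no jumps, then $M=R=0$.

**Proof** Since $\Gamma\mathbf 1=0$, we get $\Gamma=0$, so $R=T_*M-MT_*$. By (2) and (4), $RD_{q+1}^r\mathbf 1=0$. In the second case of (9), this makes $\alpha$ a multiple of $\alpha_w$. So $\operatorname{rank}R\le1$ in both cases.

From $\pi R=0$, the vector $\pi M$ is fixed by $T_*$, so it is a multiple of $\pi$. Since $M\mathbf 1=0$, it is zero. By (4), $C_rM=0$. Therefore, identically in $z$,
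$$C_r(z-T_*)^{-1}R(z-T_*)^{-1}B_1=C_r(z-T_*)^{-1}MB_1-C_rM(z-T_*)^{-1}B_1=0 .$$
If $R$ had rank one, Lemma 3(i) would make the left side a product of a nonzero column and a nonzero row of rational functions. So $R=0$. Now $M$ commutes with $T_*$ and kills $B_1$, so $M=0$ by Lemma 3(i). □

Next we write $L_M$ in blocks. Define matrices indexed by $w,v\in W^{r-1}$:
$$F_{aa'}(w,v)=M(aw,a'v),\qquad G_{cc'}(w,v)=M\big(v(c'+1),\,w(c+1)\big).$$
Let $\Delta_a$ be the diagonal matrix with entries $(\mathbf 1^\top M)(aw)$. In $\mathcal D_0$, use the basis $e_{a'v}(e_{v(c'+1)}-e_{v(a'+1)})^\top$ with $a'\ne c'$. In (8), write $b=c+1$, so that $a,c\notin A$ and $a\ne c$. Substitution shows that the block of $L_M$ from $(a',c')$ to $(a,c)$ is
$$(\delta_{cc'}-\delta_{ca'})F_{aa'}+(\delta_{aa'}-\delta_{ac'})G_{cc'}-\delta_{aa'}\delta_{cc'}\Delta_a, \tag{12}$$
where $\delta$ is now the Kronecker symbol.

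Let $\rho$ be the largest rank among the blocks $F_{aa'}$ with $a\notin A$, $a'\ne a$, and the blocks $G_{cc'}$ with $c\notin A$, $c'\ne c$.

**Lemma 7** If $L_M=0$, then $\rho=0$. If $L_M\ne0$, then the number of jumps is at most $\operatorname{rank}L_M$.

**Proof** Fix $a\notin A$ and $a'\ne a$, and let $c,c'$ range outside $A\cup\{a,a'\}$. Then (12) reduces to $\delta_{cc'}F_{aa'}$. Similarly, fix $c\notin A$ and $c'\ne c$, and let $a,a'$ range outside $A\cup\{c,c'\}$. Then (12) reduces to $\delta_{aa'}G_{cc'}$. Hence $\operatorname{rank}L_M\ge(k-5)\rho$, which proves the first assertion.

If $\rho=0$, only the diagonal blocks of $L_M$ remain. They are
$$\Lambda_{ac}=F_{aa}-\Delta_a+G_{cc}\qquad(a,c\notin A,\ a\ne c). \tag{13}$$
Suppose that $\Lambda_{ac}\ne0$. Arrange the $k-5$ words outside $A\cup\{a,c\}$ in a circle. For each consecutive pair $(a',c')$ we have $\Lambda_{ac}=\Lambda_{ac'}+\Lambda_{a'c}-\Lambda_{a'c'}$. This gives $k-5$ disjoint triples of blocks, each containing a nonzero block. Thus, for any value of $\rho$,
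$$L_M\ne0\ \Longrightarrow\ \operatorname{rank}L_M\ge(k-5)\max(\rho,1). \tag{14}$$

Now we count jumps. The type of a jump at $(t,u)$ is $(s_t,s_u,s_{t+r},s_{u+r})$. By (11), there are two choices for $s_t$ and then two for $s_u$. The other two words are determined by whether $\psi$ has an exchange in this class. So there are at most eight types.

Fix a type $(a,a',b,b')$. Then $a\ne a'$ lie in $A$, and $b\ne b'$ lie in $A+1$. Consider all rows $t$ with $(s_t,s_{t+r})=(a,b)$ and all columns $u$ with $(s_u,s_{u+r})=(a',b')$. This submatrix of $\gamma$ has at most one nonzero entry in each row and column. Its rank is therefore the number of jumps of this type.

For these $t,u$ and $0<|i|<r$, we have $t+i\not\sim u+i$. This follows from $a\ne a'$ when $i<0$, and from $b\ne b'$ when $i>0$. Summing (10) along the diagonal gives
$$\gamma(t,u)=M(t-r+1,u-r+1)-M(t+r,u+r)+\sum_{|i|<r}H(t+i,u+i).$$
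The first term is a submatrix of $G_{a'-1,a-1}^\top$, and the second is a submatrix of $F_{bb'}$. By Lemma 2(a), $a'-1\notin A$ and $b\notin A$, so each has rank at most $\rho$. The total number of jumps is thus at most
$$8\big(2\rho+4(2r-1)\big)\le(64r-16)\max(\rho,1).$$
Since $k\ge64r$, the lemma follows from (14). □

**Lemma 8** If $L_M=0$, then $M=0$.

**Proof** *Step 1: the support of $M$.* We have $\rho=0$. By (13), there is a matrix $Y$ with $F_{aa}-\Delta_a=Y=-G_{cc}$ for all $a,c\notin A$.

For words $g\ne g'$, put $M_i(g,g')=D_g^iMD_{g'}^i$. States that differ at position $i+1\ge2$ lie in different classes. So by (10), the ranks of $M_i(g,g')$ and $M_{i+1}(g,g')$ differ by at most 4.

Suppose that $Y(w,v)\ne0$, where $w_i=g\ne g'=v_i$.

- If $g\notin A$, then $M_1(g,g')=0$. But $M_{i+1}(g,g')$ contains the submatrix $(M(aw,a'v))_{a,a'\notin A}=Y(w,v)I_{k-3}$.
- If $g\in A$, then $g\notin A+1$, so $M_r(g',g)=0$. But $M_i(g',g)$ contains the submatrix $(M(vb',wb))_{b',b\notin A+1}=-Y(w,v)I_{k-3}$.

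Both cases contradict $k-3>4(r-1)$. So $Y$ is diagonal.

The rows $aw$ of $M$ with $a\notin A$ now have only a diagonal entry, so they vanish because $M\mathbf 1=0$. By (10) and (11), $(H(aw,a'w))_{a,a'\notin A}=-Y(w,w)I_{k-3}$. Since $\operatorname{rank}H\le4$, we get $Y=0$. Thus
$$M\text{ is supported on }\mathcal T\times(\mathcal T+1). \tag{15}$$
By Lemma 2(c), $M\alpha_*=0$ and $\beta_*^\top M=0$. Hence $H=RP^{-1}$.

*Step 2: sums along diagonals.* Partition the cycle into **row intervals** $I$. Each consists of one position outside $\mathcal T$ followed by a maximal, possibly empty, run in $\mathcal T$. A run has length at most $r$, because $t\in\mathcal T$ implies $t+r\notin\mathcal T$. The **column intervals** $J$ are the translates of the row intervals by $+1$. By (15), $M$ vanishes in the first row of every $I$ and in the first column of every $J$.

Let $d(t)$ be the number of positions after $t$ in its row interval, and put $d'(u)=d(u-1)-1$. For $u\in\mathcal T$ we have $d'(u)=d(u)$. If $t\sim u$ and $t,u\in\mathcal T$, then $d(t)=d(u)$, since the next $r-1$ words agree and $s_{t+r},s_{u+r}\notin A$.

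Sum (10) along a maximal diagonal segment of $I\times J$. The terms in $M$ telescope to zero. By (11), the terms in $\gamma$ vanish unless $d(t)=d'(u)$ on the segment. Therefore
$$\sum_{t\in I,\,u\in J}H(t,u)\,z^{d(t)-d'(u)}\quad\text{is constant in }z. \tag{16}$$

A product of two nonzero Laurent polynomials is constant only if both are monomials. Applying (16) to an interval $J$ on which the rows in $I$ do not all vanish, we obtain the following fact.

(†) If the rows of $H$ in $I$ form a matrix of rank at most one, then at most one of them is nonzero. The same holds for the columns in $J$.

*Step 3: ends.* Let $M^\circ$ be the off-diagonal part of $M$. Call $t$ an **end** if exactly one of the rows $t$ and $t+1$ of $M^\circ$ is nonzero. The first row of $I$ and the row after $I$ both vanish. So an interval containing a nonzero row of $M^\circ$ contains at least two ends.

For an end $t$, consider the vector
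$$y_t=\big(H(t,u)-\gamma(t,u)\big)_{u\ne t}.$$
By (10), it is the nonzero one of these two rows, up to sign and a possible shift by one position.

We claim that $y_t$ is not supported in a single class. Otherwise a nonzero row of $M$ would be supported on $\{aw:a\in W\}\cup\{x\}$ or on $\{wb:b\in W\}\cup\{x\}$, for one state $x$. By (4), this row annihilates every $D_a^i\mathbf 1$. If $x$ is not already among the other $k$ states, a position where it differs from $w$ shows that its entry is zero. The first or last position then shows that all other entries are zero. This contradiction proves the claim.

In particular, by (11), row $t$ of $H$ is nonzero at every end $t$.

The same statements hold for columns and column intervals. Indeed, since $\pi$ is uniform, (4) says that each column of $M$ annihilates every $D_a^i\mathbf 1$ once its diagonal entry is adjusted to make its sum zero.

Together with (†), this shows that $M^\circ$ vanishes on every row interval, and on every column interval, on which $H$ has rank at most one. If $\operatorname{rank}R\le1$, we conclude that $M^\circ=0$.

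*Step 4: the second case of (9).* Here $H=\alpha_w\tilde\beta^\top+\alpha\tilde\beta_w^\top$, where $\tilde\beta^\top=\beta^\top P^{-1}$ and $\tilde\beta_w^\top=\beta_w^\top P^{-1}$. Both $\alpha_w$ and $\tilde\beta_w$ are supported on states $aw$ with $a\in A$, and these states have a common value of $d$. By Step 3, $M^\circ$ vanishes on the row intervals that miss $\operatorname{supp}\alpha_w$, and on the column intervals that miss $\operatorname{supp}\tilde\beta_w$.

Let $I$ contain $t_0\in\operatorname{supp}\alpha_w$, and suppose that $t\in I\setminus\{t_0\}$ is an end. Since $d(t)\ne d(t_0)$, row $t$ of $H$ is a multiple of $\tilde\beta_w^\top$. It is thus supported in one class. By the claim in Step 3, there must be a jump at some $(t,u)$.

Then $d(u)=d(t)\ne d(t_0)$, so $H(t,u)=0$ and $y_t(u)\ne0$. Hence $M^\circ$ is nonzero in column $u$ or column $u+1$. Since $u\in\mathcal T$, both columns lie in the same interval $J$. So $J$ contains some $u_0\in\operatorname{supp}\tilde\beta_w$.

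The values of $d$ give $t-t_0=u-u_0$. Since $t$ and $t_0$ lie in one run, $0<|t-t_0|<r$. So $(t,u)$ and $(t_0,u_0)$ are two pairs on one diagonal, fewer than $r$ steps apart, and each consists of distinct states in a common class. The states of the earlier pair agree in their last $r-1$ words. The states of the later pair therefore have the same first word, so they are equal. This is a contradiction.

Thus $I$ has at most one end, and again $M^\circ=0$. In both cases $M\mathbf 1=0$ now gives $M=0$. □

**Proof of Proposition 1** The off-diagonal entries of $\gamma$ are linear functions of $(M,R)$. By Lemma 6, their only common zero on the closed cone $\mathcal C$ is the origin. They therefore define a finite map on $\mathcal C$. So the pairs with at most $\kappa$ jumps form a cone of dimension at most $\kappa$.

Let $\mathcal C_\kappa$ consist of the pairs in $\mathcal C$ with $M\ne0$ and $\operatorname{rank}L_M=\kappa$. By Lemma 8, $\mathcal C_0$ is empty. For $\kappa\ge1$, Lemma 7 shows that the projectivization of $\mathcal C_\kappa$ has dimension at most $\kappa-1$. The union of the kernels $\ker L_M$ over $\mathcal C_\kappa$ thus has dimension at most
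$$(\kappa-1)+(\dim\mathcal D_0-\kappa)<\dim\mathcal D_0 .$$
A generic $Z$ lies in none of these finitely many unions. The proposition follows from Lemma 5. □

### 3.5 Proof of Theorem 1

Choose a nonempty Zariski open set $U\subset\mathcal X^\circ$ on which the following hold:

- $T$ is invertible and $(T,B_1,C_r)$ is full;
- all $\pi(x)$ and all sums $\sum_b\pi(wb)$ are nonzero;
- the conclusion of Proposition 1 holds for every choice of four distinct words.

*Equal tangent spaces.* Lemma 4 with $R=0$, followed by Proposition 1, shows that $d\Phi_T$ is injective for $T\in U$. So the closure $\mathcal Y$ of $\Phi(\mathcal X^\circ)$ has dimension $\dim\mathcal X$. For generic $T$, the point $\Phi(T)$ is therefore a smooth point of $\mathcal Y$ lying outside $\Phi(\mathcal X^\circ\setminus U)$. Fix such a $T$.

Let $T'\in\mathcal X$, with any stationary vector $\pi'$, have the same shiftgrams $S_0,\dots,S_{m_0}$. By Lemma 1(i) and (1), some invertible $E$ satisfies
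$$ET=T'E,\qquad EB_i=B_i,\qquad C'_iE=C_i\qquad(1\le i\le r). \tag{17}$$
Thus $T'\in\mathcal X^\circ$, and hence $T'\in U$. Both $d\Phi_T$ and $d\Phi_{T'}$ map onto the tangent space of $\mathcal Y$ at $\Phi(T)$.

*Matching the changes of rank one.* For $a\ne a'$ and $b\ne b'$, put
$$\xi_w^{aa'}=\frac{e_{aw}}{\pi(aw)}-\frac{e_{a'w}}{\pi(a'w)},\qquad\eta_w^{bb'}=(e_{wb}-e_{wb'})^\top .$$
Define $\hat\xi_w^{aa'}$ in the same way from $\pi'$.

Let $a,a',b,b'$ be distinct. The matrix $R'=\hat\xi_w^{aa'}\eta_w^{bb'}$ lies in $\mathcal D_0$, and $\pi'R'=0$. So moving $T'$ in the direction $R'$ leaves $\pi'$ fixed. By (17), the variation $(R,0,0)$ of $(T,B_1,C_r)$, with $R=E^{-1}R'E$, produces the change $d\Phi_{T'}(R')$. This change lies in the image of $d\Phi_T$.

By (17), $R$ also satisfies the other hypotheses of Lemma 4, for the four words $a,a',b,b'$. Proposition 1 gives
$$(E^{-1}\hat\xi_w^{aa'})(\eta_w^{bb'}E)\in\mathcal D .$$
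Hence, for a single $v$, the first factor is supported on the states $cv$ and the second on the states $vc$, with $c\in W$. Multiplying them by $C_1$ and $B_r$ respectively determines their entries:
$$E^{-1}\hat\xi_w^{aa'}=\xi_v^{aa'},\qquad\eta_w^{bb'}E=\eta_v^{bb'} .$$

The first equation shows that $v$ does not depend on $(b,b')$, and the second that it does not depend on $(a,a')$. Any two pairs of words are disjoint from a common third pair. So $v=\sigma(w)$ depends only on $w$. It follows that
$$\eta_w^{bb'}\,T'^m\,\hat\xi_v^{aa'}=\eta_{\sigma(w)}^{bb'}\,T^m\,\xi_{\sigma(v)}^{aa'} \tag{18}$$
for all $w,v$, all $a\ne a'$ and $b\ne b'$, and all integers $m$.

*Recovering $\pi$.* Take $m=0$ and a state $x=wb=av$. The left side of (18) is $1/\pi'(x)$ for every $a'\ne a$ and $b'\ne b$. At most one state begins with $\sigma(w)$ and ends with $\sigma(v)$. The right side can be nonzero for all these $a',b'$ only if
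$$\sigma(w)b=a\sigma(v),$$
and it then equals $1/\pi(\sigma(w)b)$.

This identity shows that $\sigma$ preserves the first word. It also shows that word $i+1$ of $\sigma(w)$ is word $i$ of $\sigma(v)$. By induction on $i$, $\sigma$ is the identity. Hence $\pi'=\pi$.

*Recovering $T$.* Let $Q_w=(T(aw,wb))_{a,b}$, and define $Q'_w$ likewise. These blocks are invertible, and $T^{-1}(wb,aw)=Q_w^{-1}(b,a)$. Put $\Theta=Q_w^{-1}-Q_w'^{-1}$. The row sums and stationarity give
$$\Theta\mathbf 1=0,\qquad(\pi(wb))_b\,\Theta=0 .$$
Regard $\xi_w^{aa'}$ as a vector in $\mathbb C^k$. By (18) with $m=-1$ and $v=w$, the vector $\Theta\xi_w^{aa'}$ is constant. It is zero because $\sum_b\pi(wb)\ne0$.

The vectors $\xi_w^{aa'}$ span the hyperplane annihilated by $(\pi(aw))_a$. This hyperplane does not contain $\mathbf 1$, since $\sum_a\pi(aw)=\sum_b\pi(wb)\ne0$. So $\Theta=0$ for every $w$, and $T'=T$.

Finally, $\Phi$ is injective on a nonempty Zariski open set. In characteristic zero, it is therefore birational onto $\mathcal Y$. Its inverse supplies the rational functions of the theorem. □

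## 4 Summary and Conjecture

Theorem 1 shows that, for $k\ge64(n-1)$, skip-bigrams lose no information about almost any $n$-gram system. It also gives a consistent estimator from pair counts alone. The empirical shiftgrams of a long text converge by the ergodic theorem, and they can be substituted into the rational functions of the theorem. We have not bounded the degrees of these functions or their sensitivity to noise, so the theorem does not show that reconstruction is efficient.

The restriction to generic systems is necessary. For $k\ge3$, take nonzero real functions $f_1,f_2,f_3$ on $W$, each of sum zero, with $f_2$ orthogonal to $f_3$. For small $\varepsilon$, let $c$ follow $ab$ with probability
$$1/k+\varepsilon f_1(a)f_2(b)f_3(c).$$
Adjacent pairs are uniform, and $f_1(X_{t-1})f_2(X_t)$ has conditional mean zero given the words up to time $t-1$. It follows that every $S_m$ with $m\ge1$ is uniform, whatever the value of $\varepsilon$.

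Some restriction on $k$ is also necessary. For $k=2$, every shiftgram is symmetric, so a system cannot be distinguished from its time reversal. For $n\ge4$ the two generically differ, since the blocks 0010 and 0100 need not be equally likely.

The range $k<64(n-1)$ is not settled by our argument. We conjecture that generic uniqueness holds for all $k\ge3$ and all $n$, and that time reversal is the only generic ambiguity for $k=2$.
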